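# A short proof of "primal worst equals dual best" in robust vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caprari, Cerboni Baiardi and Molho related the robust counterpart of an uncertain vector problem to the optimistic counterpart of its dual, assuming cone-convexity, Slater's condition and a worst scenario at every decision. We give a short proof of their theorem under the same assumptions. The multiplier is read off a single supporting hyperplane, and no linear functional on the objective space is used. For compact-valued objectives, the same argument allows a convexity condition to replace the worst scenario of the objective. An example shows that the worst scenario of the constraint cannot simply be dropped.

**Keywords:** vector optimization; set optimization; Lagrangian duality; robust optimization.

## 1 Introduction

We study vector optimization problems whose objective and constraint contain uncertain parameters. For scalar convex programs, Beck and Ben-Tal [1] linked the primal problem under the worst data to the dual problem under the best data. Caprari, Cerboni Baiardi and Molho [3] obtained a vector version, in which sets of outcomes are compared by the upper quasiorder of Kuroiwa [10]. They assume that the robust counterpart is cone-convex, satisfies Slater's condition and has a worst scenario at each decision. They conclude that robust and optimistic optimal values are equivalent or not comparable, and that equivalence is attained [3, Theorem 5.4 and Corollary 5.5]. The purpose of this note is to simplify the proof.

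The argument in [3], modelled on work of Hernández and Rodríguez-Marín (see [9]), separates two convex sets in the product $Y\times Z$ of the objective and constraint spaces. The shortest earlier route known to us passes to worst scenarios, as in [3, Remark 3.15], and then proves the multiplier rule of Corley [4]. Concise proofs of such rules are given in [14, Theorem 4.8] and [8, Theorem 3.8], again by separation in $Y\times Z$. These arguments produce two functionals. One becomes the multiplier. The other, defined on $Y$, is auxiliary, yet much of the proof is spent on it.

We never introduce this second functional. We first use the Slater point to choose a direction in $Y$, and we perturb the objective only in that direction. This gives one convex set in $\mathbb R\times Z$ and one linear inequality. Two substitutions in the inequality yield every required property of the multiplier. The only result we quote is the separation of a point from an open convex set.

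The ingredients are classical. Measuring a vector objective along a fixed direction goes back to Pascoletti and Serafini [11] and to Gerth and Weidner [7]. Nonlinear scalarizations are used for other vector duals in [2], and sections along a direction are used in robust vector duality in [5]. Multipliers as slopes of a perturbed problem are treated in [12], and rank-one multipliers occur in [3, 4, 9, 14]. Our contribution is to combine these ideas into a direct proof.

Section 2 fixes the notation. Section 3 contains the proof, in the language of set optimization, and Section 4 states the result for uncertain problems. Section 5 applies the proof to objectives without a worst scenario, and Section 6 gives conclusions.

## 2 Preliminary notions

Throughout, $X$ is a convex subset of a real linear space. The real normed spaces $Y$ and $Z$ are ordered by closed, convex, pointed cones $K$ and $C$ with nonempty interiors. We take $Y\neq\{0\}$, since otherwise all objective and Lagrangian values coincide. Thus $0\notin\operatorname{int}K$.

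We write $y\le_K y'$ if $y'-y\in K$, and $y<_K y'$ if $y'-y\in\operatorname{int}K$. Since $K+\operatorname{int}K=\operatorname{int}K$, a chain of inequalities containing a strict one is strict. All notation for $K$ is also used for $C$.

**Definition 2.1.** For nonempty $A,B\subseteq Y$, put

$$A\preccurlyeq_K B\iff A\subseteq B-K,\qquad A\prec_K B\iff A\subseteq B-\operatorname{int}K.$$

The sets are *equivalent*, written $A\sim_K B$, if $A\preccurlyeq_K B$ and $B\preccurlyeq_K A$. They are *not comparable* if none of $A\prec_K B$, $B\prec_K A$, $A\sim_K B$ holds. A member $A$ of a family of sets is *$\prec_K$-minimal* if $B\prec_K A$ implies $A\prec_K B$ for every member $B$.

**Definition 2.2.** A map $F:X\rightrightarrows Y$ with nonempty values is *$\preccurlyeq_K$-convex* if

$$F(\alpha x+(1-\alpha)x')\preccurlyeq_K\alpha F(x)+(1-\alpha)F(x')\qquad(x,x'\in X,\ 0\le\alpha\le1).$$

**Definition 2.3.** The *nadir point* $\mu(A)$ of $A$ is its greatest element for $\le_K$, when such an element exists.

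If $\mu(B)$ exists, then $B-K=\mu(B)-K$ and $B-\operatorname{int}K=\mu(B)-\operatorname{int}K$. If $\mu(A)$ also exists, each of these two sets contains $A$ exactly when it contains $\mu(A)$. Hence

$$A\preccurlyeq_K B\iff\mu(A)\le_K\mu(B),\qquad A\prec_K B\iff\mu(A)<_K\mu(B).\tag{1}$$

We use the Hahn–Banach theorem in the following standard form.

**Theorem 2.4.** *Let $W$ be a convex set in a real normed space, with $w\in\operatorname{int}W$ and $0\notin\operatorname{int}W$. Then some continuous linear functional is nonnegative on $W$ and equals $1$ at $w$.*

Indeed, by [13, Theorem 3.4(a)], some continuous linear functional is positive on the open convex set $\operatorname{int}W$. It is nonnegative on $W\subseteq\operatorname{cl}\operatorname{int}W$, and we divide it by its value at $w$.

## 3 Strong duality in set optimization

Let $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ have nonempty values. The primal problem is

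$$\prec_K\text{-}\min F(x)\quad\text{subject to}\quad G(x)\preccurlyeq_C\{0\}.\tag{P}$$

A feasible point $x_0$ *solves* (P) if $F(x_0)$ is $\prec_K$-minimal among the values of $F$ at feasible points. *Slater's condition* requires $G(\hat x)\prec_C\{0\}$ for some $\hat x\in X$.

Let $\mathcal L^+(Z,Y)$ be the set of continuous linear operators $\Lambda:Z\to Y$ with $\Lambda(C)\subseteq K$. Put $L(x,\Lambda)=F(x)+\Lambda(G(x))$, and let $\Phi(\Lambda)$ be the family of $\prec_K$-minimal members of $\{L(x,\Lambda):x\in X\}$. The dual problem

$$\prec_K\text{-}\operatorname{MAX}\ \Phi(\Lambda)\quad\text{subject to}\quad\Lambda\in\mathcal L^+(Z,Y)\tag{D}$$

is understood as in [3].

**Definition 3.1.** A pair $(x,\Lambda)\in X\times\mathcal L^+(Z,Y)$ is *feasible* for (D) if $L(x,\Lambda)\in\Phi(\Lambda)$. An operator $\Lambda_1$ *solves* (D) if there is a feasible pair $(x_1,\Lambda_1)$ such that $L(x_1,\Lambda_1)\prec_K L(x,\Lambda)$ holds for no feasible pair $(x,\Lambda)$.

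**Assumption 3.2.** The nadir points $p(x)=\mu(F(x))$ and $q(x)=\mu(G(x))$ exist for every $x\in X$.

Greatest elements are preserved by sums, nonnegative multiples and monotone operators. Under Assumption 3.2, the nadir point of $L(x,\Lambda)$ is therefore

$$\ell(x,\Lambda)=p(x)+\Lambda q(x).$$

By (1), all the definitions above can then be read with $p,q,\ell$ in place of $F,G,L$. In particular, cone-convexity of $F$ and $G$ becomes cone-convexity of $p$ and $q$. Since $<_K$ is asymmetric, minimality means that no strictly smaller value exists.

Parts i) and ii) below are Corollary 3.13 and Theorem 3.12 of [3], respectively.

**Theorem 3.3 (Strong Duality).** *Let $F$ be $\preccurlyeq_K$-convex and $G$ be $\preccurlyeq_C$-convex. Suppose that Slater's condition and Assumption 3.2 hold, and let $x_0$ solve (P). Then:*

*i) there is a solution $\Lambda_0$ of (D) such that $(x_0,\Lambda_0)$ is feasible and $F(x_0)\sim_K L(x_0,\Lambda_0)$;*

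*ii) for every solution $\Lambda_1$ of (D), there is a feasible pair $(x_1,\Lambda_1)$ such that $F(x_0)$ and $L(x_1,\Lambda_1)$ are equivalent or not comparable.*

*Proof.* Put $y_0=p(x_0)$. Choose $e\in\operatorname{int}K$ with $p(\hat x)<_K y_0+e$; a large multiple of any interior point of $K$ will do. Define

$$W=\{(t,z)\in\mathbb R\times Z:\ p(x)\le_K y_0+te\ \text{ and }\ q(x)\le_C z\ \text{ for some }x\in X\}.$$

*Step 1: one inequality.* The set $W$ is convex, because $p$ and $q$ are cone-convex. The point $(1,0)$ is interior, because $\hat x$ satisfies both inequalities strictly there. The origin is not interior, because $(t,0)\in W$ with $t<0$ would contradict the optimality of $x_0$. Theorem 2.4 gives $\psi\in Z^*$ such that

$$t+\psi(z)\ge0\qquad\text{for all }(t,z)\in W.\tag{2}$$

Put $\Lambda_0z=\psi(z)e$.

*Step 2: two substitutions.* Taking $x=x_0$ shows that $(0,z)\in W$ whenever $q(x_0)\le_C z$. Since $q(x_0)\le_C0$, inequality (2) gives $\psi\ge0$ both on $C$ and at the point $q(x_0)\in-C$. Hence $\psi(q(x_0))=0$, and

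$$\Lambda_0\in\mathcal L^+(Z,Y),\qquad\ell(x_0,\Lambda_0)=y_0.$$

If $p(x)+\psi(q(x))e<_K y_0$ for some $x$, then $\bigl(-\psi(q(x))-\varepsilon,\ q(x)\bigr)\in W$ for small $\varepsilon>0$, and (2) gives $-\varepsilon\ge0$. This is impossible, so $(x_0,\Lambda_0)$ is a feasible pair with value $y_0$.

*Step 3: conclusion.* No feasible pair $(x,\Lambda)$ has $y_0<_K\ell(x,\Lambda)$, for then $\ell(x_0,\Lambda)\le_K y_0<_K\ell(x,\Lambda)$ would contradict its feasibility. With Step 2, this proves i).

Now let $\Lambda_1$ solve (D), with $x_1$ as in Definition 3.1. We have just excluded $y_0<_K\ell(x_1,\Lambda_1)$. Definition 3.1 excludes $\ell(x_1,\Lambda_1)<_K y_0$, since $y_0$ is the value of a feasible pair. By (1), this proves ii). $\square$

**Remark 3.4.** Separation in $Y\times Z$ gives a pair $(\varphi,\psi)\in Y^*\times Z^*$. One must then carry out four further steps:

- prove that $\varphi$ is nonnegative on $K$;
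- exclude $\varphi=0$, using the strict positivity of a nonzero positive functional on $\operatorname{int}C$;
- use the strict positivity of $\varphi$ on $\operatorname{int}K$ to match it with the direction of the multiplier;
- apply $\varphi$ to the Lagrangian to recover vector minimality from a scalar inequality.

In the proof above, these are replaced by the observation that $(1,0)\in\operatorname{int}W$.

**Remark 3.5.** Our $\Phi$ is the one in formula (36) of [3], on which their Theorem 5.4 is based, and in the proof of their Theorem 3.12. In the text of [3] that we used, the first display defining $\Phi$ has $\preccurlyeq_K$-minimality instead. This must be read as $\prec_K$-minimality, since otherwise the theorem fails.

To see this, take $X=\mathbb R^2$, $K=\mathbb R^2_+$, $C=\mathbb R_+$ and

$$F(a,b)=\{(a^2,\sqrt{a^2+b^2}-b)\},\qquad G(a,b)=\{1-a\}.$$

Increasing $b$ improves the Lagrangian unless $a=0$ and $b\ge0$, where its value is the vector $\Lambda\in\mathbb R^2_+$. If both entries of $\Lambda$ are positive, this value is improved at $(a,1)$ for small $a>0$. With $\preccurlyeq_K$-minimality, $\Lambda=0$ would thus solve the dual, with sole value $(0,0)$. However, $(1,0)$ solves (P) with value $(1,1)$.

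## 4 Primal worst and dual best in vector optimization

Let $V$ and $U$ be nonempty uncertainty sets, and let $f:X\times V\to Y$ and $g:X\times U\to Z$. Consider the weak minimization problems

$$\operatorname{WMin}_K f(x,v)\quad\text{subject to}\quad g(x,u)\le_C0.\tag{U-P}$$

Following [3], the *robust counterpart* (RC-P) is problem (P) for

$$F(x)=\{f(x,v):v\in V\},\qquad G(x)=\{g(x,u):u\in U\}.$$

The *optimistic counterpart* (OC-D) of the uncertain dual is given by Definition 3.1, applied to the sets

$$L(x,\Lambda)=\{f(x,v)+\Lambda g(x,u):(v,u)\in V\times U\}.$$

**Assumption 4.1.** For each $x\in X$ there is $(\bar v(x),\bar u(x))\in V\times U$ such that $f(x,v)\le_K f(x,\bar v(x))$ and $g(x,u)\le_C g(x,\bar u(x))$ for all $(v,u)\in V\times U$.

**Theorem 4.2** ([3, Theorem 5.4 and Corollary 5.5]). *Suppose that Assumption 4.1 holds, that $F$ is $\preccurlyeq_K$-convex and $G$ is $\preccurlyeq_C$-convex, and that some $\hat x\in X$ satisfies $g(\hat x,u)<_C0$ for all $u\in U$. Let $x_0$ solve (RC-P).*

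*For every solution $\Lambda_1$ of (OC-D), there is a feasible pair $(x_1,\Lambda_1)$ such that $F(x_0)$ and $L(x_1,\Lambda_1)$ are equivalent or not comparable. Moreover, (OC-D) has a solution $\Lambda_0$ such that $(x_0,\Lambda_0)$ is feasible and $F(x_0)\sim_K L(x_0,\Lambda_0)$.*

*Proof.* Since $v$ and $u$ vary independently, $L(x,\Lambda)=F(x)+\Lambda(G(x))$, so (OC-D) is (D). Assumption 4.1 is Assumption 3.2, and the condition on $\hat x$ is Slater's condition. Apply Theorem 3.3. $\square$

## 5 Application to objectives without a worst scenario

The authors of [3] close by proposing to weaken the assumption on nadir points. Our proof does so for the objective, because it mainly compares and translates objective values. This section is not needed for Theorem 4.2.

**Proposition 5.1.** *Theorem 3.3 remains true if the existence of the nadir points of $F$ is replaced by the requirement that all values of $F$ be compact and that $F(x_0)-K$ be convex. The other hypotheses, including the existence of the nadir points of $G$, are retained.*

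*Proof.* Let $A$ be nonempty and compact. A relation $A\prec_K B$ persists under small translations of $A$, because $B-\operatorname{int}K$ is open.

Also, $A\prec_K A$ is impossible. Otherwise $A+k\preccurlyeq_K A$ for some $k\in\operatorname{int}K$, and by iteration $A+nk\preccurlyeq_K A$ for all $n\ge1$. Fix $a\in A$ and choose $a_n\in A$ with $a+nk\le_K a_n$. Dividing by $n$ and letting $n\to\infty$ gives $k\le_K0$, a contradiction. Thus $\prec_K$, being transitive, is asymmetric on compact sets, and minimality again means that no strictly smaller value exists.

The set $L(x,\Lambda)$ is equivalent to the compact set $F(x)+\Lambda q(x)$, and equivalent sets are interchangeable in both set relations. Now read the proof of Theorem 3.3 with

$$p(x):=F(x),\qquad y_0:=F(x_0),\qquad\ell(x,\Lambda):=F(x)+\Lambda q(x),$$

comparing these sets by $\preccurlyeq_K,\prec_K,\sim_K$ in place of $\le_K,<_K,=$.

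The vector $e$ exists because $F(\hat x)$ is bounded. For the convexity of $W$, suppose that $F(x)\preccurlyeq_K F(x_0)+te$ and $F(x')\preccurlyeq_K F(x_0)+t'e$. With $s=\alpha t+(1-\alpha)t'$, the cone-convexity of $F$ and the convexity of $F(x_0)-K$ give

$$F(\alpha x+(1-\alpha)x')\preccurlyeq_K\alpha F(x_0)+(1-\alpha)F(x_0)+se\preccurlyeq_K F(x_0)+se.$$

The remaining steps use only transitivity, translations and the persistence of strict inequalities, so they are unchanged. $\square$

**Remark 5.2.** The requirements on $F$ hold if $V$ is compact and convex and $f$ is $K$-convex in $x$, continuous in $v$ and $K$-concave in $v$. These three properties of $f$ give, respectively, the cone-convexity of $F$, the compactness of its values and the convexity of $F(x_0)-K$.

An instance is the mean-variance objective $f(x,(m,\Sigma))=(-m^\top x,\ x^\top\Sigma x)$, where $(m,\Sigma)$ ranges over a compact convex set with $\Sigma$ positive semidefinite; compare [6]. As noted in [3, Remark 5.3], such an objective need not have a worst scenario.

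The nadir points of the constraint cannot simply be omitted.

**Example 5.3.** Let $X=Z=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R^2_+$, $K=\mathbb R_+$ and

$$F(a,b)=\{a^2+b^2\},\qquad G(a,b)=\{(u-a,\ 1-u-b):0\le u\le1\}.$$

Both maps are cone-convex with compact convex values, and $(2,2)$ is a Slater point. Feasibility means $a,b\ge1$, so $x_0=(1,1)$ solves (P) with $F(x_0)=\{2\}$.

For $\Lambda=(\lambda,\nu)\in\mathbb R^2_+$, the greatest element of $L((a,b),\Lambda)$ is

$$a^2+b^2-\lambda a-\nu b+\max\{\lambda,\nu\}.$$

Its unique minimizer is $(\lambda/2,\nu/2)$, with value $\max\{\lambda,\nu\}-(\lambda^2+\nu^2)/4\le1$. Equality holds for $\Lambda_1=(2,0)$, which therefore solves (D). Its only feasible partner is $x_1=(1,0)$, and $L(x_1,\Lambda_1)=[-1,1]\prec_K F(x_0)$. Both conclusions of Theorem 3.3 fail.

## 6 Conclusions

Under its original assumptions, the theorem of [3] follows from one supporting hyperplane in $\mathbb R\times Z$ and two substitutions. The same proof covers compact-valued objectives for which $F(x_0)-K$ is convex, provided that the constraint keeps its nadir points. By Example 5.3, an extension to all cone-convex set-valued maps would require a different dual problem.
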